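\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{exm}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nmax}{n^{\max}}

\begin{document}
\title{\bf A Short Proof of a Corrected Stability Criterion\\ for Highways with Markovian Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the criterion of Jin, Kurzhanskiy and Amin for stability of the on-ramp queues in a cell transmission model with Markovian capacities. As printed, the criterion is false. We correct its density bounds and some indexing errors, and give a short, self-contained proof of the corrected statement. We assume the usual consistency condition on capacities and retain the original assumption that unmetered ramps have room for their inflow. The proof follows one scalar workload and uses one row of the matrix inequality. It needs neither a quadratic form, nor the Foster--Lyapunov theorem, nor the invariance claim of the original argument. It bounds an exponential moment of the queues for initial states in the set from which the criterion is built, and for all initial states outside a borderline case in which that conclusion can fail.
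\end{abstract}

\section{Introduction}

We give a short proof of the stability criterion with which Jin, Kurzhanskiy and Amin \cite{jka} approach the following problem on a highway whose capacities switch at random:
\begin{align}
\max&\quad\mbox{total admitted inflow}\tag{P0}\label{eq_P0}\\
\mbox{s.t.}&\quad\mbox{the on-ramp queues are stable.}\nonumber
\end{align}
Their main result \cite[Theorem~1]{jka} certifies the constraint by finitely many linear inequalities, imposed at vertices of a set $\M(u)$ of traffic states. The printed statement is false (Example~\ref{exm_counter}), so what we prove is a corrected version. Every change is recorded where it is made.

Earlier work on such criteria combines the cell transmission model (CTM) \cite{daganzo} with an invariant set and the Foster--Lyapunov theory of Meyn and Tweedie \cite{mt}. Jin and Amin \cite{ja} treat one upstream queue with a switched exponential Lyapunov function, which leads to bilinear inequalities. The proof in \cite{jka} handles several queues with a switched quadratic form in $K$ variables, and relies on the unproved assertion that $\M(u)$ is invariant and attracting. Tang and Jin \cite{tj} later studied single-origin networks with piecewise polynomial functions, again on an invariant set. We know of no other proof of the theorem of \cite{jka}. The next example shows that its invariance assertion fails even after the corrections, and suggests what to use in its place.

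\begin{exm}
\label{exm_intro}
Take two cells with unit speeds, jam densities $8$, nominal cell and ramp capacities $4$, and no exit between them. Only ramp~1 is metered. Let the inflows be $(2,0)$, and let the capacity of cell~2 alternate between $4$ and $1$ at rate $1$. The corrected set $\M(u)$ allows densities in $[2,7]^2$ when the ramps are empty, and in $[4,7]^2$ when ramp~1 has a queue. Start with empty ramps and densities $(7,2)$. Cell~1 accepts a flow of only $1$, so a queue forms at once, while the second density is still near $2$. The trajectory thus leaves $\M(u)$.

However, a queue of length $L$ that grows at rate at most $2$ has existed for at least $L/2$ units of time. If $L$ is large, it has had time to fill the cells downstream.
\end{exm}

In Section~\ref{sec_model}, we describe the model. In Section~\ref{sec_stability}, we state and prove the criterion. Steps~1 and~3 of the proof replace the whole argument written in \cite{jka}, and Step~2 replaces the assertion left unproved there. In Section~\ref{sec_throughput}, we record the consequence for \eqref{eq_P0}.

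The contributions are (a) a scalar proof that uses a single row of the matrix inequality, (b) the observation that only one long queue needs attention, so that invariance of $\M(u)$ is unnecessary, (c) an exponential moment bound under the hypotheses of the corrected criterion, and (d) counterexamples to the printed statement. Several ingredients are borrowed. The coordinates $y$ below come from \cite{jka}, and the reduction to vertices by concavity from \cite{ja,jka}. The density recursions are adapted from these papers, especially \cite[Proposition~1]{ja}. Exponentiating a scalar that drifts downward above a fixed level is the method of Hajek \cite{hajek}. Our exponential has the switched form used in \cite{ja}, with a prefactor chosen by the standard perturbed test function device \cite{kushner}.

\section{Highway Model with Markovian Capacities}
\label{sec_model}

The highway has $K$ cells of unit length. Cell $k$ has density $n_k\in[0,\nmax_k]$, free-flow speed $\alpha_k>0$, wave speed $\beta_k>0$ and nominal capacity $\sF_k$. Its on-ramp has capacity $\sR_k$ and queue $q_k\ge0$; we write $|q|=\sum_kq_k$. For $k<K$, a fraction $\rho_k\in(0,1]$ of the outflow of cell $k$ continues to cell $k+1$. We put $\rho_K=1$, a value that does not enter the dynamics (see Remark~\ref{rmk_rho}). Quantities with cell index $0$ are zero. A configuration $u=(v,w)$ fixes the inflow $v_k\ge0$ of each ramp and says whether the ramp is metered ($w_k=0$) or not ($w_k=1$).

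The mode $I(t)$ is a Markov chain on a finite set $\I$ with transition rates $\nu_{ij}$. In mode $i$, cell $k$ has capacity $F_k(i)\in[0,\sF_k]$. Let $F_k^-=\min_iF_k(i)$. The sending flow of cell $k$, its receiving flow, and the sending flow of its ramp are
\[
S_k=\min\{\alpha_kn_k,F_k(i)\},\quad
T_k=\beta_k(\nmax_k-n_k),\quad
D_k(q)=\begin{cases}\min\{v_k,\sR_k\}&q_k=0,\\ \sR_k&q_k>0.\end{cases}
\]
We assume the usual CTM condition $\sF_k/\alpha_k+\sF_k/\beta_k\le\nmax_k$, which says that a cell can carry its nominal capacity. It is explicit in \cite{ja} and tacit in \cite{jka}. It gives
\begin{align}
\max\{\alpha_kn_k,T_k\}\ge\sF_k.\label{eq_ctm}
\end{align}

The mainline has priority at a metered ramp, and the ramp has priority otherwise. Thus ramp $k$ and cell $k$ discharge at the rates
\begin{align*}
r_k&=\min\{D_k,\ (T_k-(1-w_k)\rho_{k-1}S_{k-1})_+\},\\
f_k&=\min\{S_k,\ (T_{k+1}-w_{k+1}D_{k+1})_+/\rho_k\}\quad(k<K),\qquad f_K=S_K.
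\end{align*}
(The formulas printed in \cite{jka} have $S_k$ for $\rho_{k-1}S_{k-1}$ and $w_k$ for $w_{k+1}$, and omit the divisor $\rho_k$. Ours express the priority rule that is described there and used in the construction of $\M(u)$.) Under either priority, the total flow into cell $k$ is
\begin{align}
g_k:=\rho_{k-1}f_{k-1}+r_k=\min\{\rho_{k-1}S_{k-1}+D_k,\ T_k\}.\label{eq_g}
\end{align}
We also put $g_{K+1}=S_K$. The queues $Q(t)$ and densities $N(t)$ obey
\begin{align}
\dot Q_k=v_k-r_k,\qquad \dot N_k=g_k-f_k.\label{eq_dyn}
\end{align}
As in \cite{jka}, existence of the process is taken as part of the model. Our argument applies to any absolutely continuous solution of \eqref{eq_dyn} adapted to $I$. Statements about derivatives hold for almost every $t$.

\section{Stability analysis}
\label{sec_stability}

The queues are called \emph{stable} if one constant bounds $\limsup_{t\to\infty}t^{-1}\int_0^t\E|Q(s)|\,ds$ for all initial conditions.

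To state the criterion we need bounds on the densities. For $\eps\ge0$, define
\begin{align*}
\tau_K^\eps&=F_K^--\eps,\qquad
\tau_k^\eps=\min\{F_k^-,\ (\tau_{k+1}^\eps-w_{k+1}v_{k+1})/\rho_k\}-\eps\quad(k<K),\\
\sigma_k^\eps(q)&=\min\big\{\sF_k,\ \rho_{k-1}\min\{\sigma_{k-1}^\eps(q),F_{k-1}^-\}+D_k(q)\big\}-\eps,\\
\B^\eps(q)&=\prod_{k=1}^K\big[\sigma_k^\eps(q)/\alpha_k,\ \nmax_k-\tau_k^\eps/\beta_k\big].
\end{align*}
The box $\B^\eps(q)$ is the set where $\alpha_kn_k\ge\sigma_k^\eps(q)$ and $T_k\ge\tau_k^\eps$ for all $k$. Only $\eps=0$ appears in the criterion, and we denote the sides of $\B^0(q)$ by $[\underline n_k(q),\overline n_k]$. Call ramp $k$ \emph{clear} if
\begin{align}
v_k\le\min\{\sR_k,\ \tau_k^0-(1-w_k)\rho_{k-1}\sF_{k-1}\}.\label{eq_clear}
\end{align}
Let $\overline q_k=0$ if ramp $k$ is clear, and $\overline q_k=\infty$ otherwise. Let $\underline q_k=\infty$ if $v_k>\sR_k$, and $\underline q_k=0$ otherwise. Put
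\begin{align*}
\M(u)&=\{(q,n):\ \underline q\le q\le\overline q,\ n\in\B^0(q)\},\\
\V_1(u)&=\Big\{(\theta,n):\ \theta\in\textstyle\prod_k\{\underline q_k,\overline q_k\},\ \theta\ne0,\ n\mbox{ a vertex of }\B^0(\theta)\Big\}.
\end{align*}

These are the sets of \cite{jka}, with two substantive corrections. First, $\overline n_k$ is printed there, for $k<K$, as the minimum of three terms; ours is their maximum. Second, the printed recursion for $\underline n_k$ omits the upstream capacity $F_{k-1}^-$, although this term appears in \cite[Proposition~1]{ja} and in the program (P1$'$) of \cite{jka}. There are also three minor changes. We account for unequal speeds in $\underline n_k$, we write $\sF_{k-1}$ for the printed $\sF_k$ in \eqref{eq_clear}, and we cap $\underline n_1$ at $\sF_1/\alpha_1$, which leaves $S_1$ and the inequalities below unchanged.

Finally, with $q_{K+1}=v_{K+1}=0$, let
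\[
y_1=\rho_1(q_1+n_1)+q_2,\qquad y_k=\rho_kn_k+q_{k+1}\quad(k\ge2).
\]
By \eqref{eq_g} and \eqref{eq_dyn}, the velocity $\dot y(i,q,n)$ of this vector is given by
\begin{align}
\dot y_1=\rho_1v_1+v_2-g_2,\qquad \dot y_k=\rho_kg_k+v_{k+1}-g_{k+1}\quad(k\ge2).\label{eq_ydot}
\end{align}
In \cite{jka}, $y$ and $\dot y$ are written $Cq+Dn$ and $CG+DH$. We take row $K$ of $C$ to be zero, as the expansion in the proof there does.

\begin{thm}
\label{thm_stable}
In the model of Section~\ref{sec_model}, fix a configuration $u$ for which, as assumed in \cite{jka}, every unmetered ramp $k\ge2$ is clear. Suppose that a symmetric matrix $A=(a_{kh})_{K\times K}$ and vectors $b^{(i)}\in\mathbb R^K$ satisfy
\begin{align}
&a_{kh}\ge\rho_{k+1}a_{k+1,h}\quad(k<K,\ h\le K),\qquad a_{KK}>0,\label{eq_A}\\
&A\dot y(i,x)+\sum_{j\in\I}\nu_{ij}\big(b^{(j)}-b^{(i)}\big)\le-(1,\ldots,1)^T\qquad\forall(i,x)\in\I\times\V_1(u).\label{eq_criterion}
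\end{align}
Then there are $\mu>0$ and $Z<\infty$ such that
\begin{align}
\limsup_{t\to\infty}\E\,e^{\mu|Q(t)|}\le Z\label{eq_exp}
\end{align}
for every initial condition in $\I\times\M(u)$. If \eqref{eq_clear} is strict at every clear ramp, then \eqref{eq_exp} holds for every initial condition, and in particular the queues are stable.
\end{thm}

\noindent{\bf Proof.}
\emph{Step 1: one row.}
Let $a_k=a_{Kk}=a_{kK}$, $b(i)=b_K^{(i)}$ and $\psi(i)=\sum_j\nu_{ij}(b(j)-b(i))$. By \eqref{eq_A}, every $a_k$ is positive, and the numbers $c_k=a_k-\rho_{k+1}a_{k+1}$ $(k<K)$ and $c_K=a_K$ are nonnegative. The workload $W=\sum_ka_ky_k$ therefore satisfies $W\ge\kappa|q|$ for some $\kappa>0$. By \eqref{eq_ydot}, its velocity is
\[
\phi(i,q,n)=\rho_1a_1v_1+\sum_{k=1}^Ka_kv_{k+1}-\sum_{k=1}^Kc_kg_{k+1}.
\]
Use the right side of \eqref{eq_g} to define $g_k$ for all $n\in\mathbb R^K$. It is a minimum of affine functions of $n$, as is $g_{K+1}$. So $\phi$ is convex in $n$, and it is nonincreasing in each $D_k$.

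Let $h$ be a ramp that is not clear, and let $\mathbf e_h$ be the $h$th unit vector. The vector $\theta$ obtained from $\underline q$ by setting $\theta_h=\infty$ has $D(\theta)=D(\mathbf e_h)$. Hence the last row of \eqref{eq_criterion} gives $\phi(i,\mathbf e_h,n)+\psi(i)\le-1$ at the vertices of $\B^0(\mathbf e_h)$. By continuity of the vertices in $\eps$ and by convexity, we can fix $\eps>0$ such that
\begin{align}
\phi(i,\mathbf e_h,n)+\psi(i)\le-\tfrac12\qquad\mbox{for all $i$, all $h$ not clear, and all $n\in\B^\eps(\mathbf e_h)$.}\label{eq_box}
\end{align}
In the strict case, we take $\eps$ so small that \eqref{eq_clear} stays strict at clear ramps with $\tau_k^\eps$ in place of $\tau_k^0$.

\medskip
\emph{Step 2: one long queue.}
We show that there are a constant $L$ and a nonrandom time $t_0$, of which only $t_0$ depends on the initial condition, such that
\begin{align}
t\ge t_0,\ \ Q_h(t)>L\quad\Longrightarrow\quad h\mbox{ is not clear and }N(t)\in\B^\eps(\mathbf e_h).\label{eq_long}
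\end{align}

First move upstream, $k=K,\ldots,1$, to show that from some nonrandom time on $T_k\ge\tau_k^\eps$, and $Q_k=0$ if ramp $k$ is clear. If $k<K$, wait until this holds for $k+1$; then $w_{k+1}D_{k+1}=w_{k+1}v_{k+1}$. Whenever $T_k<\tau_k^\eps$, \eqref{eq_ctm} gives $S_k\ge F_k^-$, so that
\[
f_k\ge\tau_k^\eps+\eps\qquad\mbox{and}\qquad\dot N_k\le T_k-f_k\le-\eps.
\]
Thus $T_k\ge\tau_k^\eps$ permanently after a further time $\nmax_k/\eps$. From then on, a nonempty queue at ramp $k$ is served at rate at least $\min\{\sR_k,\tau_k^\eps-(1-w_k)\rho_{k-1}\sF_{k-1}\}$. At a clear ramp, in the strict case, this exceeds $v_k$, so the queue empties by a nonrandom time and stays empty. For a start in $\M(u)$ no strictness is needed. There $T_k\ge\tau_k^0\ge\tau_k^\eps$ and the clear ramps are empty at time $0$, and the same inequalities with $\eps=0$ show that this persists.

Next let $t_1=\sum_k\nmax_k/\eps$ and $L=t_1\max_kv_k$, and take $t_0\ge t_1$ beyond all the times just found. Suppose that $t\ge t_0$ and $Q_h(t)>L$. Then $h$ is not clear. Since $\dot Q_h\le v_h$, we have $Q_h>0$, and hence $D(Q)\ge D(\mathbf e_h)$, throughout $[t-t_1,t]$. Within this interval move downstream, $k=1,\ldots,K$, writing $\sigma_k=\sigma_k^\eps(\mathbf e_h)$. Suppose that $\alpha_{k-1}N_{k-1}\ge\sigma_{k-1}$ from some time on. After that time, whenever $\alpha_kN_k<\sigma_k$, \eqref{eq_ctm} gives $T_k\ge\sF_k$, so that
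\[
g_k\ge\sigma_k+\eps\qquad\mbox{and}\qquad\dot N_k\ge g_k-\alpha_kN_k\ge\eps.
\]
Thus $\alpha_kN_k\ge\sigma_k$ after a further time $\nmax_k/\eps$ and for the rest of the interval. All $K$ bounds hold at time $t$, which proves \eqref{eq_long}.

\medskip
\emph{Step 3: one exponential.}
The densities are bounded, so there is $L'$ such that $W>L'$ forces $Q_h>L$ for some $h$. Then $\phi(I,Q,N)\le\phi(I,\mathbf e_h,N)$, and \eqref{eq_box} and \eqref{eq_long} give
\begin{align}
\phi+\psi\le-\tfrac12\qquad\mbox{whenever }t\ge t_0\mbox{ and }W>L'.\label{eq_drift}
\end{align}
Since $\phi$ is bounded on the state space, we can choose $\lambda>0$ with $\lambda|b|\le\frac12$ and $\lambda|b\phi|\le\frac14$. Put
\[
V=(1+\lambda b(I))\,e^{\lambda W},\qquad\mbox{so that}\qquad\tfrac12e^{\lambda W}\le V\le\tfrac32e^{\lambda W}.
\]
By Dynkin's formula for a finite chain, $b(I(t))-\int_0^t\psi(I(s))\,ds$ is a martingale. The process $e^{\lambda W}$ is adapted, absolutely continuous, and bounded on bounded time intervals. The product rule and \eqref{eq_drift} now give, for $t\ge t_0$,
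\[
\frac{d}{dt}\E V=\lambda\,\E\big[e^{\lambda W}(\phi+\psi+\lambda b\phi)\big]
\le-\frac\lambda4\,\E e^{\lambda W}+\Gamma\le-\frac\lambda6\,\E V+\Gamma,
\]
where $\Gamma=\lambda e^{\lambda L'}(\sup|\phi+\psi|+\frac12)$ accounts for the event $W\le L'$. Hence $\limsup_t\E V\le6\Gamma/\lambda$. This gives \eqref{eq_exp} with $\mu=\lambda\kappa$ and $Z=12\Gamma/\lambda$. Stability follows from $\mu|Q|\le e^{\mu|Q|}$.
\hfill$\blacksquare$

\medskip
If one grants that the trajectory stays in $\M(u)$, as the proof in \cite{jka} does, then Step~2 and the parameter $\eps$ can be deleted. Convexity alone gives $\phi+\psi\le-1$ whenever $Q\ne0$, and Step~3 finishes the proof. That shorter argument works for any choice of the density bounds.

\begin{rmk}
\label{rmk_rho}
{\rm
The model section of \cite{jka} sets $\rho_K=0$, whereas the expansion in its proof requires $\rho_K=1$. For $K\ge2$, reading $\rho_K=0$ in \eqref{eq_A} weakens the case $k=K-1$ to $a_{K-1,h}\ge0$. Theorem~\ref{thm_stable} holds under this reading too.

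If all ramps are clear, Step~2 shows that they empty. Otherwise row $K-1$ of $A$ is nonzero, since \eqref{eq_criterion} would fail at a mode minimizing $b^{(i)}_{K-1}$. The matrix $A$ is symmetric and nonnegative, so some row $(a_1,\ldots,a_K)$ has $a_{K-1}>0$, and then $a_1,\ldots,a_{K-1}>0$. Use this row and the matching entry of $b^{(i)}$ in Step~1. Only $c_{K-1}=a_{K-1}-a_K$ can be negative. If it is, lower $a_K$ to $a_{K-1}$, which subtracts a positive multiple of $g_K-S_K$ from $\phi$. At a vertex with $n_K=\underline n_K$ we have $g_K\ge\sigma_K^0\ge S_K$, so the inequality is preserved there. The new $\phi$ is nonincreasing in $n_K$, so the inequality holds at the other vertices as well.}
\end{rmk}

Neither of the two substantive corrections can be dropped, and neither can the strictness condition.

\begin{exm}
\label{exm_counter}
Use the highway of Example~\ref{exm_intro} with other capacities and inflows.

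(i) Let cell~1 alternate between capacities $4$ and $1$ at rate $1$, let cell~2 have constant capacity $4$, and let $v=(3,0)$. Then $\dot Q_1+\dot N_1\ge3-F_1(I)$, which has long-run mean $\frac12$, so the queues are unstable. The printed upper bounds are $\overline n_2=4$ and $\overline n_1=\min\{4,7,4\}=4$. They give $\overline q=0$, so $\V_1(u)$ is empty and \eqref{eq_criterion} holds vacuously, whichever lower bounds are used.

Now correct only the upper bounds. Then $\overline n=(7,4)$ and $\overline q=(\infty,0)$, and the printed lower bound at $\theta=(\infty,0)$ is $\underline n_2=\min\{4+0,4\}=4$. Take all $a_{kh}=1$ and $b^{(i)}=0$. Each entry on the left of \eqref{eq_criterion} equals $v_1+v_2-S_2=-1$, so the hypothesis holds again. Both computations are also valid with the flow formulas as printed.

(ii) Let both capacities equal $4$ at all times, and let $v=(4,0)$. Both ramps are clear, the first with equality in \eqref{eq_clear}, so $\V_1(u)$ is empty. But $Q_1$ never decreases, and no bound can hold uniformly over all initial conditions.
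\end{exm}

\section{Throughput maximization}
\label{sec_throughput}

The proof uses only part of \eqref{eq_criterion}, so \eqref{eq_P0} can be approached through a smaller program. Restrict $u$ to configurations that respect the demand, in which the unmetered ramps $k\ge2$ are clear and \eqref{eq_clear} is strict at every clear ramp. With $a\in\mathbb R^K$ and $b\in\mathbb R^\I$ as further variables, consider
\begin{align}
\max&\quad\textstyle\sum_kv_k\tag{P1}\label{eq_P1}\\
\mbox{s.t.}&\quad a_k\ge\rho_{k+1}a_{k+1}\quad(k<K),\qquad a_K>0,\nonumber\\
&\quad\phi(i,\mathbf e_h,n)+\psi(i)\le-1\quad\mbox{for $i\in\I$, $h$ not clear, $n$ a vertex of $\B^0(\mathbf e_h)$.}\nonumber
\end{align}
By Step~1, every such configuration certified by \eqref{eq_A}--\eqref{eq_criterion} is feasible for \eqref{eq_P1}. By the rest of the proof, every feasible configuration is stable. If $J$ ramps are not clear, the number of drift inequalities, counting coincident vertices separately, falls from $K(2^J-1)2^K|\I|$ to $J2^K|\I|$ when $v\le\sR$.

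\begin{exm}
In Example~\ref{exm_intro}, ramp~2 is clear with strict inequality, ramp~1 is not clear, and $\B^0(\mathbf e_1)=[4,7]^2$. For $a=(2,2)$, the velocity $\phi=4-2S_2$ on this box is $-4$ in the nominal mode and $2$ in the perturbed mode. Let $b$ equal $0$ and $3$ in these two modes. Then $\phi+\psi=-1$ in both, so the queues are stable although $\M(u)$ is not invariant.
\end{exm}

\section{Concluding remarks}

The corrected criterion of \cite{jka} follows from a one-dimensional drift argument. A large workload requires a long queue, a long queue has had time to bring the densities near a box, and on that box one row of the criterion controls the drift. The condition obtained is sufficient; we have not examined how far it is from being necessary.

\end{document}
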